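# Resonance between Knots and Scheduled Visits in Spline Estimation of Marginal Partially Linear Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study spline-based generalized estimating equations (GEE) when subjects enter at random times and are then seen on a schedule, so that pairs of observation times have no joint density. We assume the identity link, iid clusters of bounded size, a known working covariance and equally spaced knots. The variance of the estimated curve is shown to depend, to first order, on the fractional parts of the scheduled gaps measured in knot spacings, and an explicit formula is obtained. Under the true covariance, knots aligned with the schedule give the smallest gain over working independence. For a fixed schedule and a fixed non-diagonal covariance, using one more knot than an aligned spline lowers the integrated variance by a non-vanishing fraction, while the leading integrated squared bias for a fixed smooth curve is unchanged. The asymptotic relative efficiency therefore does not exist. We identify the variance saved with a worst-case squared bias. The estimate of the parametric part still attains the information bound, without undersmoothing if the curve has Hölder exponent above 1/2, although the least favourable direction may be discontinuous.

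*Key words:* accelerated longitudinal design, generalized estimating equations, partially linear models, polynomial splines, relative efficiency, scheduled visits.

*Running Heading:* Knots and Scheduled Visits

## 1 Introduction

Much is known about the use of within-cluster correlation in nonparametric and semiparametric regression. Wang (2003) and Wang *et al.* (2005) developed kernel methods that exploit it, and Lin *et al.* (2004) related these to smoothing splines. Chen & Jin (2006) used piecewise polynomials. Huang, Zhang & Zhou (2007), abbreviated HZZ below, combined regression splines with GEE, and Cheng *et al.* (2014) extended their theory to additive models and general links. For the estimated curve, Zhu *et al.* (2008) showed that the leading bias of a regression spline is free of the working covariance, while the variance is smallest under the true one.

To our knowledge, the asymptotic theory covers two kinds of design. In the first, any two observation times of a subject have a bounded joint density. In the second, all times of a subject coincide (Lin & Carroll, 2001). These are Conditions (C1) and (C1)′ of HZZ, whose estimator handles both. A very common design belongs to neither kind. Subjects are recruited at different ages and examined at planned intervals, and age is the covariate modelled nonparametrically. Each age has a density, but a pair of ages lies on a line.

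This paper asks what spline GEE does under such a design. The answer involves the arithmetic of the number $K$ of knot intervals. Suppose, for instance, that there are two visits, half the age range apart, with correlation $\rho$, and that piecewise constant splines are used. The formula valid under joint densities predicts that the true covariance multiplies the working independence variance by $1-\rho^2$. The actual limiting factor is

$$1\quad\text{for even }K,\qquad\qquad \sqrt{1-\rho^2}\quad\text{for odd }K.$$

We obtain the variance for splines of every order and for any finite set of scheduled gaps, commensurate or not. Both classical designs are special cases. The formula shows that aligned knots give the least gain, and that the effect of misalignment is unbounded as an exchangeable correlation between equally spaced visits tends to one. It extends to visits that miss the schedule by amounts comparable to the knot spacing. We also determine the cost of the gain in worst-case bias, and show that the parametric part is unaffected to first order.

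Several ingredients have a history. The closest idea comes from seemingly unrelated regressions, where generalized least squares gains nothing if the equations share their regressors, and otherwise gains an amount governed by canonical correlations (Zellner, 1962; Zellner & Huang, 1962). Here the regressors are translates of one spline space. We analyse them by the Fourier method for shift-invariant spaces (de Boor *et al.*, 1994). The form of the bias is that of Barrow & Smith (1978) and Zhou *et al.* (1998). The behaviour under strong correlation resembles locking of finite elements (Babuška & Suri, 1992).

Sections 2 and 3 describe the model and the estimator. Section 4 contains the results, Section 5 works out the two-visit example, and Section 6 concludes. Proofs are in the Appendix.

## 2 The Model

There are $n$ iid clusters, whose sizes $m_i$ may be random but are bounded. The $j$th observation of cluster $i$ consists of a response $Y_{ij}$, a covariate $X_{ij}\in\mathbb R^p$ and a time $T_{ij}\in[0,1)$. Stacking the observations of a cluster, we assume

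$$\underline Y_i=\underline X_i\beta+\theta(\underline T_i)+\underline e_i,\qquad E(\underline e_i\mid\underline X_i,\underline T_i)=0,\qquad \operatorname{var}(\underline e_i\mid\underline X_i,\underline T_i)=\Sigma_i. \tag{1}$$

The working covariance $V_i$ is a known function of the covariates. The choice $V_i=I$ is called working independence (WI).

The design of main interest is the *fixed schedule*

$$T_{ij}=U_i+\tau_j,\qquad 0=\tau_1<\dots<\tau_m<1, \tag{2}$$

where the entry time $U_i$ has a density $f$. The assumptions in Section 4.1 also allow missed visits, finitely many different schedules, and additional unscheduled visits.

## 3 The Estimation Method

Fix an integer $r\ge1$. Let $\mathbb G_K$ be the space of splines of order $r$, that is, degree $r-1$, with simple knots at $1/K,\dots,(K-1)/K$. The estimator $(\widehat\beta,\widehat\theta)$ of HZZ minimizes

$$\sum_{i=1}^n\{\underline Y_i-\underline X_ib-g(\underline T_i)\}^\top V_i^{-1}\{\underline Y_i-\underline X_ib-g(\underline T_i)\}$$

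over $(b,g)\in\mathcal H_K=\mathbb R^p\times\mathbb G_K$.

Let $\mathcal H=\mathbb R^p\times L_2[0,1]$, with its usual inner product $\langle\cdot,\cdot\rangle_2$. We identify a function $g$ with $(0,g)$. For $h=(b,g)$, write $\underline h_i=\underline X_ib+g(\underline T_i)$, $h(t)=g(t)$ and $\|h\|_\infty=|b|+\|g\|_\infty$. Define

$$\langle h,h'\rangle_n=\frac1n\sum_i\underline h_i^\top V_i^{-1}\underline h'_i,\qquad \langle h,h'\rangle=E\langle h,h'\rangle_n,$$

with norms $\|\cdot\|_n$ and $\|\cdot\|$. The projections onto $\mathcal H_K$ for $\langle\cdot,\cdot\rangle_2$, $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_n$ are denoted by $P_K$, $\Pi_K$ and $\widehat\Pi_K$. The collection of all covariates is denoted by $(\mathbb X,\mathbb T)$.

## 4 Asymptotic Results

### 4.1 Assumptions

Functions on $[0,1)$ are extended by zero. The following conditions are assumed throughout, for each working covariance under discussion.

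**(A1)** The $X_{ij}$ and $E(|\underline e_i|^4\mid\underline X_i,\underline T_i)$ are bounded. The eigenvalues of $\Sigma_i$ and $V_i$ lie in a fixed compact subset of $(0,\infty)$.

**(A2)** The ratio $E|\underline h_i|^2/\|h\|_2^2$ is bounded away from zero and infinity on $\mathcal H\setminus\{0\}$.

**(A3)** There is a finite set $D=-D\subset(-1,1)$, containing $0$, such that for all $g,g'\in L_2[0,1]$,

$$E\{g(\underline T_i)^\top V_i^{-1}g'(\underline T_i)\}=\sum_{d\in D}\int a_d(t)g(t)g'(t+d)\,dt+\iint\kappa(t,t')g(t)g'(t')\,dt\,dt'. \tag{3}$$

Each $a_d$ is right-continuous, has bounded variation, vanishes unless $t,t+d\in[0,1)$, and satisfies $a_d(t)=a_{-d}(t+d)$. The kernel $\kappa$ is symmetric, and the variation of $\kappa(\cdot,t')$ is bounded uniformly in $t'$. A representation of the same kind holds for $V_i^{-1}\Sigma_iV_i^{-1}$, with coefficients $s_d$ in place of $a_d$. Finally, $E\{\underline X_i^\top V_i^{-1}g(\underline T_i)\}=\int qg$ for a vector function $q$ of bounded variation.

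**(A4)** $K\to\infty$ and $K^2/n\to0$.

Condition (A2) says that the pooled times have an intensity bounded above and below, and that $\beta$ is identifiable. In (A3), $D$ is the set of scheduled gaps, and $\kappa$ accounts for pairs of times that have a joint density. Both classical designs have $D=\{0\}$.

For the fixed schedule with constant $V_i^{-1}=(v^{jl})$ and constant $\Sigma_i$, Condition (A3) holds when $f(u)$ and $f(u)E(X_{ij}\mid U_i=u)$ have bounded variation. In that case $\kappa=0$ and

$$a_d(t)=\sum_{j,l:\ \tau_l-\tau_j=d}v^{jl}f(t-\tau_j). \tag{4}$$

### 4.2 The Parametric Part

Let $x_k\in\mathcal H$ have the $k$th unit vector as its first component and zero as its second. Let $\varphi_k^*$ minimize $\|x_k-\varphi\|$ over $\varphi\in L_2[0,1]$. Let $\underline X_i^*$ be $\underline X_i$ with $\varphi_k^*(\underline T_i)$ subtracted from column $k$ for each $k$, and set

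$$I_V=E(\underline X_i^{*\top}V_i^{-1}\underline X_i^*),\qquad \Omega_V=E(\underline X_i^{*\top}V_i^{-1}\Sigma_iV_i^{-1}\underline X_i^*).$$

By (A2), $I_V$ is positive definite.

HZZ require uniform spline approximation of $\varphi_k^*$, which they derive from a Fredholm equation. With scheduled visits that equation contains shifts, and its solution can jump even in the simplest cases (Section 5). Bounded variation turns out to be enough.

**Theorem 1.** *Each $\varphi_k^*$ has a version of bounded variation. If $\theta$ is Hölder smooth of order $\alpha\in(0,r]$ and $nK^{-2\alpha-2}\to0$, then*

$$\sqrt n(\widehat\beta-\beta)\to\mathrm{Normal}(0,\,I_V^{-1}\Omega_VI_V^{-1}).$$

When $V_i=\Sigma_i$, the limiting covariance is $I_\Sigma^{-1}$, the inverse of the information bound (16) of HZZ. The permitted range of $K$ is non-empty for every $\alpha\in(0,r]$. It contains the usual optimal order $n^{1/(2\alpha+1)}$ when $\alpha>1/2$.

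### 4.3 The Nonparametric Part

Let $\mathbb ZD$ be the additive group generated by $D$. The times linked to $t$ by the schedule form the set

$$\mathcal N_t=(t+\mathbb ZD)\cap[0,1).$$

It is finite when the gaps are commensurate and dense otherwise. Call $t$ *regular* if $t+\mathbb ZD$ contains neither $0$, nor $1$, nor a discontinuity of any $a_d$ or $s_d$. All but countably many $t$ are regular.

Define symmetric matrices indexed by $\mathcal N_t$ by

$$A(x,x+d)=a_d(x),\qquad S(x,x+d)=s_d(x),\qquad d\in D,$$

with all other entries zero. They are bounded, positive and boundedly invertible on $\ell_2(\mathcal N_t)$ by Lemma A.1.

The spline space enters through the following functions of $\omega\in[-1/2,1/2]$, defined at zero by continuity:

$$\lambda_k(\omega)=\frac{(\omega+k)^{-2r}}{\sum_{l\in\mathbb Z}(\omega+l)^{-2r}},\qquad c_\omega(z)=\sum_{k\in\mathbb Z}\lambda_k(\omega)e^{2\pi\mathrm ikz}.$$

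Note that $c_\omega$ has period one, $|c_\omega|\le1$ and $c_\omega(0)=1$. With $N$ the cardinal B-spline of order $r$ supported on $[0,r]$, put

$$\Phi(\omega)=\sum_{k\in\mathbb Z}\Big\{\frac{\sin\pi\omega}{\pi(\omega+k)}\Big\}^{2r},\qquad W(\omega,z)=\frac{\big|\sum_lN(z-l)e^{2\pi\mathrm il\omega}\big|^2}{\Phi(\omega)},\qquad w(z)=\int_{-1/2}^{1/2}W(\omega,z)\,d\omega.$$

Both $W(\omega,\cdot)$ and $w$ have period one and average one. The factor $w$ is the familiar variation of a spline's variance between knots.

Finally, define

$$A_{K,\omega}(x,x')=A(x,x')\,c_\omega\{K(x'-x)\},\qquad S_{K,\omega}(x,x')=S(x,x')\,c_\omega\{K(x'-x)\}, \tag{5}$$

$$v_K(t)=\int_{-1/2}^{1/2}W(\omega,Kt)\,\big(A_{K,\omega}^{-1}S_{K,\omega}A_{K,\omega}^{-1}\big)(t,t)\,d\omega. \tag{6}$$

If $Z$ is the diagonal unitary matrix with entries $e^{2\pi\mathrm iK(x-t)}$, then

$$A_{K,\omega}=\sum_k\lambda_k(\omega)Z^{-k}AZ^k, \tag{7}$$

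and likewise for $S$. Hence the inverses in (6) exist, and $v_K(t)$ is bounded away from zero and infinity.

**Theorem 2.** *Let $t$ be regular.*

*(i) (Variance.) We have*

$$\frac nK\operatorname{var}\{\widehat\theta(t)\mid\mathbb X,\mathbb T\}=v_K(t)+o_P(1),$$

*and the same relation holds after integration over $t\in[0,1]$.*

*(ii) (Normality.) When standardized by its conditional mean and variance, $\widehat\theta(t)$ is asymptotically standard normal.*

*(iii) (Bias.) Let $\theta\in C^r[0,1]$ be fixed, and let $\widetilde B_r$ be the periodic Bernoulli polynomial of degree $r$. Then*

$$E\{\widehat\theta(t)\mid\mathbb X,\mathbb T\}-\theta(t)=-K^{-r}\theta^{(r)}(t)\widetilde B_r(Kt)/r!+o_P(K^{-r}).$$

*The expansion also holds in $L_2[0,1]$. In particular, $K^{2r}$ times the integrated squared bias converges in probability to $(r!)^{-2}\int_0^1\widetilde B_r^2\int_0^1(\theta^{(r)})^2$.*

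Thus the conclusion of Zhu *et al.* (2008) about the bias extends to scheduled visits. The variance, however, now depends on the numbers $Kd$ modulo one.

### 4.4 The Effect of Alignment

Call $K$ *aligned* if $Kd$ is an integer for every $d\in D$. Call a sequence $K\to\infty$ *asymptotically aligned* if $e^{2\pi\mathrm iKd}\to1$ for every $d\in D$. Such sequences always exist, by Dirichlet's approximation theorem.

Under WI the matrix $A$ is diagonal and $v_K(t)=w(Kt)S(t,t)/A(t,t)^2$, so alignment is irrelevant. Under the true covariance $S=A$. If also $D=\{0\}$, then

$$v_K(t)=w(Kt)/A(t,t). \tag{8}$$

When pairs of times have densities, (8) is the spline version of the variance formula of Wang (2003). The next result locates the variance for general $D$.

**Theorem 3.** *Let $V_i=\Sigma_i$. There is $c>0$ such that, for all $K$ and $t$,*

$$\frac{w(Kt)}{A(t,t)}+c\sum_{x\ne t}A(x,t)^2\ \le\ v_K(t)\ \le\ w(Kt)A^{-1}(t,t)-c\sum_xA^{-1}(x,t)^2\sin^2\{\pi K(x-t)\}.$$

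*If $K$ is aligned, then $v_K(t)=w(Kt)A^{-1}(t,t)$.*

So, wherever $A$ has an off-diagonal entry, (8) understates the variance by an amount that no choice of $K$ removes. At the other end, aligned knots are the least favourable.

**Corollary 1.** *Let $V_i=\Sigma_i$, and suppose that $a_d\not\equiv0$ for some $d\ne0$. Along every asymptotically aligned sequence,*

$$\int_0^1v_K\to\int_0^1A^{-1}(t,t)\,dt\qquad\text{and}\qquad\limsup\frac{\int_0^1v_{K+1}}{\int_0^1v_K}<1.$$

*Consequently, the ratio of the integrated variance constants under the true covariance and under WI converges as $K\to\infty$ if and only if $a_d\equiv0$ for all $d\ne0$.*

Distinct translates of $f$ are linearly independent. By (4), the hypothesis of Corollary 1 therefore holds for every fixed schedule with a constant, non-diagonal $\Sigma_i$. For an aligned $K\asymp n^{1/(2r+1)}$ and a fixed $\theta\in C^r$, passing to $K+1$ then reduces the conditional integrated mean squared error to first order.

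The effect can be arbitrarily large.

**Theorem 4.** *In (2), let $\tau_j=(j-1)\Delta$, with $m\ge2$ and $m\Delta\le1$, and let $f$ be bounded away from zero on $[0,1-\tau_m)$. Let $V_i=\Sigma_i$ be exchangeable with unit variances and correlation $\rho$. Put*

$$F(t)=\sum_{u\in t+\Delta\mathbb Z}f(u),\qquad \Lambda(z)=\sum_{k\ne0}k^{-2r}\Big\{m-\frac1m\Big|\sum_{j=1}^me^{2\pi\mathrm ijkz}\Big|^2\Big\}.$$

*Fix $K$ and $t$, and let $\rho\uparrow1$. If $K\Delta$ is an integer, then $v_K(t)\to w(Kt)/F(t)$. Otherwise,*

$$v_K(t)\sim\frac1{F(t)}\,\frac{\pi/r}{\sin\{\pi/(2r)\}}\Big\{\frac{1-\rho}{\Lambda(K\Delta)}\Big\}^{1/(2r)}.$$

This is a statement about the constant in Theorem 2, so the limit in $\rho$ is taken after the limit in $n$.

The mechanism can be described informally. Under strong correlation, the differences $\theta(t+\Delta)-\theta(t)$ are estimated accurately, and the remaining error is nearly $\Delta$-periodic. An aligned spline space contains many periodic functions. A misaligned spline can be nearly periodic only if it varies slowly relative to the knot spacing. Misalignment thus acts like a penalty on the $r$th derivative.

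### 4.5 The Cost of Misalignment

The design is the same for $K$ and $K+1$, so the gain cannot come from additional information. Write

$$\gamma_K(t)=w(Kt)A^{-1}(t,t)-v_K(t)$$

for the variance saved under the true covariance.

**Theorem 5.** *Let $V_i=\Sigma_i$ and let $t$ be regular.*

*(i) We have*

$$\sup_{h\in\mathcal H\setminus\{0\}}\frac{\{(\Pi_Kh)(t)-(P_Kh)(t)\}^2}{K\|h\|^2}=\gamma_K(t)+o(1).$$

*(ii) Suppose that $t$ is also regular for WI, that $K\asymp n^{1/(2r+1)}$, and that $\limsup\gamma_K(t)>0$. For every $M$ there are functions $\theta_n$, with $r$th derivatives bounded by a constant depending on $M$, that have the following property. Along a subsequence, with probability tending to one, the conditional mean squared error at $t$ under the true covariance exceeds $M$ times that under WI.*

Part (i) equates the variance saved with the largest squared bias that GEE can add to the unweighted spline projection, suitably normalized. Part (ii) shows that the invariance in Theorem 2(iii) is not uniform over functions with a bounded $r$th derivative.

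### 4.6 Inexact Schedules

Real visits do not occur exactly on time. What matters is the size of the deviations relative to the knot spacing.

**Theorem 6.** *Suppose that the times within a cluster are almost surely distinct. Replace $T_{ij}$ by $T_{ij}+\xi_{ij}/K$ modulo one, keeping $\underline X_i$, $\underline e_i$ and $V_i$ unchanged. Let the $\xi_{ij}$ be iid and independent of everything else, with a law that converges weakly to $\mu$ as $n\to\infty$. Then Theorem 2(i) holds, conditionally also on the $\xi_{ij}$, with $c_\omega(z)$ in the off-diagonal entries of (5) replaced by*

$$\sum_k\lambda_k(\omega)\,|\widehat\mu(\omega+k)|^2e^{2\pi\mathrm ikz},\qquad \widehat\mu(s)=\int e^{2\pi\mathrm isu}\mu(du).$$

Reduction modulo one only serves to keep the times in the interval. Deviations of order $o(1/K)$ give $\widehat\mu\equiv1$ and change nothing. If $\mu$ is normal and its variance grows, the off-diagonal entries vanish, and under the true covariance we recover (8).

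## 5 An Example

Let $T_{i1}=U_i$ be uniform on $[0,1/2)$ and let $T_{i2}=U_i+1/2$. Let $\Sigma$ have unit variances and correlation $\rho\ne0$. Each $\mathcal N_t$ has two points, and under the true covariance $A=2\Sigma^{-1}$. By (6), the integrated variance constant relative to WI is

$$\int_{-1/2}^{1/2}\frac{1-\rho^2}{1-\rho^2|c_\omega(K/2)|^2}\,d\omega. \tag{9}$$

For even $K$ this equals one, whatever $r$ and $\rho$. For odd $K$ it lies strictly between $1-\rho^2$ and $1$.

When $r=1$, we have $c_\omega(1/2)=\cos\pi\omega$, and (9) equals $\sqrt{1-\rho^2}$ for odd $K$. At $\rho=0.8$ the relative variance thus alternates between $1$ and $0.6$, whereas (8) predicts $0.36$.

This case can be checked directly. For odd $K\ge3$, a shift by $1/2$ modulo one carries each bin onto halves of two other bins, and the bins are linked in a single cycle. The population Gram matrix has eigenvalues

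$$\frac2K\cdot\frac{1-\rho\cos(2\pi l/K)}{1-\rho^2},\qquad l=0,\dots,K-1.$$

The average of their reciprocals, divided by the WI value $K/2$, tends to $\sqrt{1-\rho^2}$.

For every fixed order, the value of (9) at odd $K$ tends to zero as $\rho\uparrow1$, by Theorem 4. For fixed $\rho$ it tends to one as $r\to\infty$, because $\lambda_0(\omega)\to1$ for $|\omega|<1/2$. Splines of high order therefore show little alternation, but they also realize little of the gain predicted by (8).

Now add a bounded baseline covariate $X_{i1}=X_{i2}$ with $E(X_{i1}\mid U_i)=U_i$ and conditional variance bounded away from zero. Then $\varphi^*(t)=t$ for $t<1/2$ and $\varphi^*(t)=t-1/2$ otherwise. Continuous splines cannot approximate this function uniformly, so Condition (C6) of HZZ fails for them. Theorem 1 still applies.

## 6 Concluding Remarks

With scheduled visits, the efficiency of spline GEE for the curve is a joint property of the covariance, the schedule and the knots. The exact conditional variance formulas of HZZ remain valid and reflect this automatically. Asymptotic formulas derived under joint densities do not, and can greatly overstate the benefit of modelling the correlation. Placing knots at a spacing that divides the visit interval may seem natural. It gives the least variance reduction, but it also avoids the additional bias described in Theorem 5.

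We have not treated nonlinear links, estimated covariance parameters, unequally spaced knots, or clusters that are not identically distributed. The results are asymptotic, and their accuracy for the small values of $K$ used in practice remains to be examined.

## References

Babuška, I. & Suri, M. (1992). On locking and robustness in the finite element method. *SIAM J. Numer. Anal.* **29**, 1261–1293.

Barrow, D. L. & Smith, P. W. (1978). Asymptotic properties of best $L_2[0,1]$ approximation by splines with variable knots. *Quart. Appl. Math.* **36**, 293–304.

de Boor, C., DeVore, R. A. & Ron, A. (1994). Approximation from shift-invariant subspaces of $L_2(\mathbb R^d)$. *Trans. Amer. Math. Soc.* **341**, 787–806.

Chen, K. & Jin, Z. (2006). Partial linear regression models for clustered data. *J. Amer. Statist. Assoc.* **101**, 195–204.

Cheng, G., Zhou, L. & Huang, J. Z. (2014). Efficient semiparametric estimation in generalized partially linear additive models for longitudinal/clustered data. *Bernoulli* **20**, 141–163.

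Demko, S., Moss, W. F. & Smith, P. W. (1984). Decay rates for inverses of band matrices. *Math. Comp.* **43**, 491–499.

Huang, J. Z., Zhang, L. & Zhou, L. (2007). Efficient estimation in marginal partially linear models for longitudinal/clustered data using splines. *Scand. J. Statist.* **34**, 451–477.

Lin, X. & Carroll, R. J. (2001). Semiparametric regression for clustered data. *Biometrika* **88**, 1179–1185.

Lin, X., Wang, N., Welsh, A. H. & Carroll, R. J. (2004). Equivalent kernels of smoothing splines in nonparametric regression for clustered/longitudinal data. *Biometrika* **91**, 177–193.

Schumaker, L. L. (1981). *Spline functions: Basic theory.* Wiley, New York.

Stummel, F. (1970). Diskrete Konvergenz linearer Operatoren I. *Math. Ann.* **190**, 45–92.

Wang, N. (2003). Marginal nonparametric kernel regression accounting for within-subject correlation. *Biometrika* **90**, 43–52.

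Wang, N., Carroll, R. J. & Lin, X. (2005). Efficient semiparametric marginal estimation for longitudinal/clustered data. *J. Amer. Statist. Assoc.* **100**, 147–157.

Zellner, A. (1962). An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. *J. Amer. Statist. Assoc.* **57**, 348–368.

Zellner, A. & Huang, D. S. (1962). Further properties of efficient estimators for seemingly unrelated regression equations. *Internat. Econom. Rev.* **3**, 300–313.

Zhou, S., Shen, X. & Wolfe, D. A. (1998). Local asymptotics for regression splines and confidence regions. *Ann. Statist.* **26**, 1760–1782.

Zhu, Z., Fung, W. K. & He, X. (2008). On the asymptotics of marginal regression splines with longitudinal data. *Biometrika* **95**, 907–917.

## Appendix

### A.1 Preliminary Lemmas

The letters $c,C$ denote positive constants, and $\varrho$ a constant in $(0,1)$. None depends on $n$, $K$ or $t$.

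Let $N_l(t)=N(Kt-l)$ for $-r<l<K$. We use three standard facts (Schumaker, 1981):

- $\|\sum_l\alpha_lN_l\|_2^2\asymp K^{-1}\sum_l\alpha_l^2$. Hence $\|h\|_\infty\le C\sqrt K\|h\|_2$ on $\mathcal H_K$.
- A function that is Hölder smooth of order $\alpha\le r$ is within $CK^{-\alpha}$ of $\mathbb G_K$ in sup norm.
- There is a linear projector onto $\mathbb G_K$, the quasi-interpolant, whose value at $t$ is bounded by $C$ times the supremum of the absolute value of its argument within distance $C/K$ of $t$.

Define operators on $\mathcal H$ by

$$\langle h,\mathcal Ah'\rangle_2=\langle h,h'\rangle,\qquad \langle h,\mathcal Sh'\rangle_2=E(\underline h_i^\top V_i^{-1}\Sigma_iV_i^{-1}\underline h_i').$$

By (A1) and (A2), their spectra lie in $[c,C]$. By (A3), $\mathcal A=\mathcal A_0+\mathcal K$, where

$$\mathcal A_0(b,g)=\Big(b,\ \sum_da_d\,g(\cdot+d)\Big),$$

$\mathcal K$ is compact, and $\|\mathcal Kh\|_\infty\le C\|h\|_2$. Similarly, $\mathcal S$ is the corresponding operator with coefficients $s_d$, plus a compact operator.

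Let $R_K$ be the inverse of $P_K\mathcal AP_K$ on $\mathcal H_K$, and zero on its orthogonal complement. Then $\Pi_K=R_K\mathcal A$. Let $D_k$ be the set of sums of $k$ elements of $D$, so that $|D_k|\le(k+1)^{|D|}$.

**Lemma A.1.** *The spectra of $A$, $S$ and $\mathcal A_0$ lie in $[c,C]$.*

*Proof.* For a finitely supported vector $y$, put $g_\eta=\eta^{-1/2}\sum_xy_x1_{[x,x+\eta)}$. For small $\eta$ we have $\|g_\eta\|_2=|y|$, and $g_\eta\to0$ weakly as $\eta\downarrow0$. Compactness of $\mathcal K$ and right-continuity of the $a_d$ give $\langle g_\eta,\mathcal Ag_\eta\rangle_2\to y^\top Ay$. This proves the claim for $A$, and $S$ is treated in the same way.

Next, let $k$ run through an asymptotically aligned sequence and put $g_k(t)=e^{2\pi\mathrm ikt}g(t)$. Then $g_k\to0$ weakly, and in the complexified space $\langle g_k,\mathcal Ag_k\rangle_2\to\langle g,\mathcal A_0g\rangle_2$. This proves the claim for $\mathcal A_0$. ∎

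The next proof adapts the argument of Demko *et al.* (1984) for inverses of sparse matrices.

**Lemma A.2.** *We have $\|\Pi_Kh\|_\infty\le C\|h\|_\infty$.*

*Proof.* The matrix $\Gamma=(K\langle N_l,\mathcal A_0N_{l'}\rangle_2)$ has spectrum in $[c,C]$. Thus $\Gamma^{-1}=C^{-1}\sum_{k\ge0}Q^k$, where $Q=I-\Gamma/C$ has spectral norm at most $\varrho$.

The entry $Q^k(l,l')$ vanishes unless $|l'-l-Kd|\le kr$ for some $d\in D_k$. Hence

$$\sum_{l'}|Q^k(l,l')|\le(2kr+1)(k+1)^{|D|}\varrho^k, \tag{A.1}$$

which is summable in $k$. By the normal equations, the B-spline coefficients of $\Pi_Kh$ form the vector

$$\Gamma^{-1}\big(K\langle N_l,\ \mathcal A_0h+\mathcal K(h-\Pi_Kh)\rangle_2\big)_l. \tag{A.2}$$

The entries of the vector in parentheses are bounded by $C\|h\|_\infty$, so (A.1) bounds the coefficients. The $\mathbb R^p$ component is bounded by $\|\Pi_Kh\|_2\le C\|h\|_2$. ∎

**Lemma A.3.** *(i) On $\mathcal H_K$, the empirical versions of $P_K\mathcal AP_K$ and $P_K\mathcal SP_K$ differ from them by $o_P(1)$ in operator norm.*

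*(ii) If $h$ is non-random, possibly depending on $n$, and $\Pi_Kh=0$, then $\|\widehat\Pi_Kh\|=O_P(\sqrt{K/n}\,\|h\|)$. The same holds for projections onto $\mathbb G_K$.*

*Proof.* Let $(\phi_\nu)$ be a $\langle\cdot,\cdot\rangle_2$-orthonormal basis of $\mathcal H_K$. Then $\sum_\nu|\underline\phi_{\nu,i}|^2\le CK$. Each cluster therefore contributes a positive semidefinite matrix of trace at most $CK$ to either Gram matrix. The expected squared Frobenius error is at most $CK^2/n$, which proves (i).

In (ii), each $\langle h,\phi_\nu\rangle_n$ has mean zero, and $\sum_\nu E\langle h,\phi_\nu\rangle_n^2\le CK\|h\|^2/n$. Now apply (i). The argument for $\mathbb G_K$ is identical. ∎

### A.2 Proof of Theorem 1

*Bounded variation.* Fix a component and write $x=x_k$ and $\varphi=\varphi_k^*$. The normal equation is $\mathcal A_0\varphi=\psi$, where $\psi=q_k-\int\kappa(\cdot,t')\varphi(t')\,dt'$ has bounded variation.

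On functions of a real variable, let $\mathcal Q=1_{[0,1)}-\mathcal A_0/C$. Then $\varphi=C^{-1}\sum_{j\ge0}\mathcal Q^j\psi$. For $j\ge1$ and $t\in[0,1)$,

$$(\mathcal Q^jg)(t)=\sum_{d\in D_j}(I-A/C)^j(t,t+d)\,g(t+d).$$

By Lemma A.1, each coefficient is at most $\varrho^j$ in modulus. The norms of $\mathcal Q^j$ on $L_1$ and $L_\infty$ are therefore at most $b_j=(j+1)^{|D|}\varrho^j$.

Let $\mathsf T_\eta$ be translation by $\eta$. The coefficients of $\mathcal Q$ have bounded variation, so

$$\|(\mathsf T_\eta\mathcal Q-\mathcal Q\mathsf T_\eta)g\|_1\le C|\eta|\|g\|_\infty.$$

Moving $\mathsf T_\eta$ past one factor at a time gives

$$\|(\mathsf T_\eta-I)\mathcal Q^j\psi\|_1\le C|\eta|\Big(b_j+\sum_{l<j}b_lb_{j-1-l}\Big).$$

Summing over $j$ yields $\|\mathsf T_\eta\varphi-\varphi\|_1\le C|\eta|$, so $\varphi$ has a version of bounded variation. Choose $t_l\in[0,1)$ in the support of $N_l$. The spline $\widetilde\varphi=\sum_l\varphi(t_l)N_l$ then satisfies $\|\varphi-\widetilde\varphi\|_1\le C/K$.

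*Normality.* Let $\Pi^0$ and $\widehat\Pi^0$ be the theoretical and empirical projections onto $\mathbb G_K$. Put

$$\delta=\theta-\Pi^0\theta,\qquad \widetilde x=x-\Pi^0x,\qquad \widehat x=x-\widehat\Pi^0x=\widetilde x-\widehat\Pi^0\widetilde x.$$

Lemma A.2 with $p=0$ gives $\|\delta\|_\infty\le CK^{-\alpha}$. Let $\widehat I=(\langle\widehat x_k,\widehat x_l\rangle_n)$. The $k$th component of $\widehat I(\widehat\beta-\beta)$ is

$$\frac1n\sum_i\underline{\widehat x}_i^\top V_i^{-1}\underline e_i+\langle\widetilde x,\delta\rangle_n-\langle\widehat\Pi^0\widetilde x,\widehat\Pi^0\delta\rangle_n. \tag{A.3}$$

Since $\Pi^0x=\Pi^0\varphi\to\varphi$ in $L_2$, Markov's inequality and Lemma A.3 give $\|\widehat x-(x-\varphi)\|_n=o_P(1)$. Hence $\widehat I\to I_V$ in probability. Taking conditional variances also shows that $\widehat x$ can be replaced by $x-\varphi$ in the first term of (A.3), with error $o_P(n^{-1/2})$.

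The second term has standard deviation $O(n^{-1/2}K^{-\alpha})$. Its mean is

$$\langle\widetilde x,\delta\rangle=\langle\varphi-\widetilde\varphi,\delta\rangle=O(\|\varphi-\widetilde\varphi\|_1\|\delta\|_\infty)=O(K^{-1-\alpha})=o(n^{-1/2}).$$

The third term is $O_P(K/n)=o_P(n^{-1/2})$ by Lemma A.3. The central limit theorem completes the proof. ∎

### A.3 Proof of Theorem 2

Let $\zeta_t\in\mathbb G_K$ satisfy $\langle\zeta_t,g\rangle_2=g(t)$ for all $g\in\mathbb G_K$. Then $\|\zeta_t\|_2^2\asymp K$. The main task is to prove that, for regular $t$,

$$K^{-1}\langle R_K\zeta_t,\mathcal SR_K\zeta_t\rangle_2-v_K(t)\to0. \tag{A.4}$$

It suffices to do so along subsequences on which the fractional part of $Kx$ converges to some $z_x\in[0,1]$ for every $x\in\mathcal N_t$. Every subsequence contains such a subsequence, because $\mathcal N_t$ is countable.

*Step 1: Rescaling.* Let $\mathbf H$ be the Hilbert space of families $G=(G_x)_{x\in\mathcal N_t}$ with $G_x\in L_2(\mathbb R)$ and $\sum_x\|G_x\|_2^2<\infty$. Call $G$ *elementary* if it has finitely many non-zero components, each of compact support. For such $G$, put

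$$J_KG=\sqrt K\sum_xG_x\{K(\cdot-x)\}.$$

For large $K$, the summands have disjoint supports in $(0,1)$, so $\|J_KG\|_2=\|G\|_{\mathbf H}$. Also $J_KG\to0$ weakly.

We use discrete convergence in the sense of Stummel (1970). Write $h_K\rightsquigarrow G$ if there are elementary $G^{(j)}\to G$ with

$$\lim_j\limsup_K\|h_K-J_KG^{(j)}\|_2=0.$$

This relation is linear, and inner products converge under it.

For uniformly bounded operators, write $\mathcal B_K\rightsquigarrow\mathbf B$ if $\mathbf B$ is bounded and $\mathcal B_KJ_KG\rightsquigarrow\mathbf BG$ for all elementary $G$. By approximation, $h_K\rightsquigarrow G$ then implies $\mathcal B_Kh_K\rightsquigarrow\mathbf BG$. The relation is therefore preserved by sums, products and uniformly norm-convergent series.

Compact operators converge to zero in this sense. A shift by $d$ moves the component at $x+d$ to $x$, and $a_d,s_d$ are continuous at every point of $t+\mathbb ZD$. Hence

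$$\mathcal A\rightsquigarrow\mathbf A,\qquad\mathcal S\rightsquigarrow\mathbf S,\qquad\text{where }(\mathbf AG)_x=\sum_{x'}A(x,x')G_{x'}$$

and $\mathbf S$ is defined likewise.

*Step 2: The spline projection.* Let $\mathbb S_z$ be the space of square integrable splines of order $r$ on $\mathbb R$ with knots $\mathbb Z-z$. The projection onto $\mathbb S_z$ is strongly continuous in $z$. Let $\mathbf P$ project each component $G_x$ onto $\mathbb S_{z_x}$.

Let $\zeta^z\in\mathbb S_z$ represent evaluation at zero. It is continuous in $z\in[0,1)$, and we define $\zeta^1$ as its left limit. Let $\boldsymbol\zeta\in\mathbf H$ have the single non-zero component $\zeta^{z_t}$, at $t$. We claim that

$$P_K\rightsquigarrow\mathbf P,\qquad K^{-1/2}\zeta_t\rightsquigarrow\boldsymbol\zeta. \tag{A.5}$$

Let $\bar P_K$ be the projection of $L_2(\mathbb R)$ onto the splines with knots $\mathbb Z/K$, and let $g=J_KG$. By a change of variables, the restriction of $\bar P_Kg$ to $[0,1]$ converges to $\mathbf PG$ in the above sense, and its norm outside $[0,1]$ tends to zero.

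Any $u\in\mathbb G_K$ extends through its B-spline expansion to a spline $\bar u$ on $\mathbb R$ with $\|\bar u\|_2\le C\|u\|_2$. Since $g-\bar P_Kg$ is orthogonal to $\bar u$,

$$\int_0^1(g-\bar P_Kg)u=\int_{\mathbb R\setminus[0,1]}(\bar P_Kg)\bar u=o(1)\|u\|_2,$$

uniformly in $u$. Thus $P_Kg$ differs from the restriction of $\bar P_Kg$ by $o(1)$. This proves the first part of (A.5).

The second part follows in the same way from $u(t)=\int_{\mathbb R}K\zeta^z\{K(s-t)\}\bar u(s)\,ds$, where $z$ is the fractional part of $Kt$.

The series $R_K=C^{-1}\sum_{k\ge0}\{P_K(I-\mathcal A/C)P_K\}^kP_K$ converges uniformly in $K$. Hence $R_K\rightsquigarrow\mathbf R$, the inverse of $\mathbf{PAP}$ on the range of $\mathbf P$. Similarly $\mathcal A^{-1}\rightsquigarrow\mathbf A^{-1}$. The first term in (A.4) therefore tends to $\langle\mathbf R\boldsymbol\zeta,\mathbf{SR}\boldsymbol\zeta\rangle_{\mathbf H}$.

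*Step 3: Fourier transformation.* We complexify the spaces. An element of the range of $\mathbf P$ has components $G_x(u)=\sum_l\alpha_{xl}N(u+z_x-l)$. For $|\omega|\le1/2$, set

$$y_x(\omega)=\Phi(\omega)^{1/2}e^{2\pi\mathrm i\omega z_x}\sum_l\alpha_{xl}e^{-2\pi\mathrm il\omega}.$$

With the Fourier transform $\widehat G(s)=\int G(u)e^{-2\pi\mathrm isu}du$, we have

$$\widehat G_x(\omega+k)=y_x(\omega)\,e^{2\pi\mathrm ikz_x}\,\widehat N(\omega+k)/\Phi(\omega)^{1/2},\qquad |\widehat N(\omega+k)|^2/\Phi(\omega)=\lambda_k(\omega).$$

By Plancherel's theorem, $G\mapsto y$ is unitary from the range of $\mathbf P$ onto $L_2\{[-1/2,1/2];\ell_2(\mathcal N_t)\}$, and

$$\langle G,\mathbf AG\rangle_{\mathbf H}=\int y(\omega)^*A_\omega y(\omega)\,d\omega,\qquad A_\omega(x,x')=A(x,x')c_\omega(z_{x'}-z_x).$$

The same holds for $\mathbf S$.

Fourier inversion of the coefficients gives $G_t(0)=\int y_t(\omega)\overline{\ell(\omega)}\,d\omega$, where $|\ell(\omega)|^2=W(\omega,z_t)$. (If $r=1$ and $z_t=1$, the left limit at zero is meant, and $W\equiv1$.) Thus $\boldsymbol\zeta$ corresponds to $\ell(\omega)\delta_t$, where $\delta_t$ is the unit vector at $t$. It follows that

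$$\langle\mathbf R\boldsymbol\zeta,\mathbf{SR}\boldsymbol\zeta\rangle_{\mathbf H}=\int W(\omega,z_t)(A_\omega^{-1}S_\omega A_\omega^{-1})(t,t)\,d\omega,\qquad\|\boldsymbol\zeta\|_{\mathbf H}^2=w(z_t).$$

Since $D$ is finite, $A_{K,\omega}\to A_\omega$ and $S_{K,\omega}\to S_\omega$ in norm for each $\omega$. By dominated convergence, $v_K(t)$ has the same limit. This proves (A.4).

*Step 4: Parts (i) and (ii).* Let $\widehat R_K$ be the empirical version of $R_K$, and put $\widehat h=\widehat R_K\zeta_t$. Then

$$\widehat\theta(t)-E\{\widehat\theta(t)\mid\mathbb X,\mathbb T\}=\frac1n\sum_i\underline{\widehat h}_i^\top V_i^{-1}\underline e_i.$$

By Lemma A.3(i), the conditional variance is $\{1+o_P(1)\}n^{-1}\langle R_K\zeta_t,\mathcal SR_K\zeta_t\rangle_2$, uniformly in $t$. Part (i) follows from (A.4), with bounded convergence for the integral.

By (A1), the conditional fourth-moment Lyapunov ratio is at most

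$$C\max_i|\underline{\widehat h}_i|^2\Big/\sum_i|\underline{\widehat h}_i|^2=O_P(K/n).$$

This proves (ii).

*Step 5: Part (iii).* Let $h_0=(\beta,\theta)$. The conditional mean of $(\widehat\beta,\widehat\theta)$ is $\widehat\Pi_Kh_0$. By Lemma A.3(ii),

$$\|\widehat\Pi_Kh_0-\Pi_Kh_0\|_\infty=O_P(Kn^{-1/2}\|h_0-\Pi_Kh_0\|)=o_P(K^{-r}). \tag{A.6}$$

Put $b_K(s)=\theta^{(r)}(s)\widetilde B_r(Ks)/r!$. For any $s_0$, the Taylor polynomial of $\theta$ of degree $r$ at $s_0$, minus $K^{-r}\theta^{(r)}(s_0)\widetilde B_r(Ks)/r!$, belongs to $\mathbb G_K$. Within distance $C/K$ of $s_0$, it differs from $\theta-K^{-r}b_K$ by $o(K^{-r})$, uniformly in $s_0$. Applying the quasi-interpolant shows that $\theta-K^{-r}b_K$ is within $o(K^{-r})$ of $\mathbb G_K$ in sup norm. By Lemma A.2,

$$h_0-\Pi_Kh_0=K^{-r}(b_K-\Pi_Kb_K)+o(K^{-r})$$

in sup norm. It remains to show that $\Pi_Kb_K\to0$ in $\mathcal H$ and at regular points.

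Let $\eta_l=K\langle N_l,\mathcal A_0b_K\rangle_2$. The integer translates of $N$ sum to one, so

$$\int N(u)\widetilde B_r(u+z)\,du=0\qquad\text{for every real }z.$$

Hence $|\eta_l|$ is at most $C$ times the sum over $d$ of the oscillations of $a_d\,\theta^{(r)}(\cdot+d)$ on $[l/K,(l+r)/K]$. Therefore the $\eta_l$ are bounded and $K^{-1}\sum_l\eta_l^2\to0$. Moreover, $\eta_l\to0$ whenever $l/K$ tends to a point of $t+\mathbb ZD$ with $t$ regular.

The primitive of $b_K$ tends to zero uniformly. Integration by parts and (A3) give $\|\mathcal Kb_K\|_\infty\to0$. Thus

$$\|\Pi_Kb_K\|_2\le C\|P_K\mathcal Ab_K\|_2\to0.$$

By (A.2), the B-spline coefficients of $\Pi_Kb_K$ are now $C^{-1}\sum_kQ^k\eta+o(1)$, uniformly. For fixed $k$ and $|l-Kt|\le r$, the entry $(Q^k\eta)_l$ involves boundedly many $\eta_{l'}$, each with $l'/K$ within $O(1/K)$ of $t+D_k$. It therefore tends to zero. The tail of the series is uniformly small by (A.1), so $(\Pi_Kb_K)(t)\to0$. ∎

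### A.4 Proofs of Theorem 3 and Corollary 1

For a positive, boundedly invertible matrix $B$,

$$1/B^{-1}(t,t)=\min\{y^*By:\ y_t=1\}.$$

Let $y^\circ=A^{-1}\delta_t/A^{-1}(t,t)$ be the minimizer for $A$. Whenever $y_t=1$,

$$y^*Ay=1/A^{-1}(t,t)+(y-y^\circ)^*A(y-y^\circ).$$

Apply this to each $Z^ky$ in (7), noting that $(Z^ky)_t=1$ and $\lambda_0\ge\lambda_1$. We obtain

$$y^*A_{K,\omega}y-\frac1{A^{-1}(t,t)}\ge c\lambda_1(\omega)\big(|y-y^\circ|^2+|Zy-y^\circ|^2\big)\ge\frac c2\lambda_1(\omega)|Zy^\circ-y^\circ|^2.$$

The diagonal entries of $A^{-1}$ and $A_{K,\omega}^{-1}$ are bounded above and below. Minimizing over $y$ therefore gives

$$A_{K,\omega}^{-1}(t,t)\le A^{-1}(t,t)-c\lambda_1(\omega)\sum_xA^{-1}(x,t)^2\sin^2\{\pi K(x-t)\}. \tag{A.7}$$

For the other direction, let $u=A_{K,\omega}\delta_t-A(t,t)\delta_t$ and take $y=\delta_t-u/C$. Then $y_t=1$ and $y^*A_{K,\omega}y\le A(t,t)-|u|^2/C$. Hence

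$$A_{K,\omega}^{-1}(t,t)\ge\frac1{A(t,t)}+c\sum_{x\ne t}A(x,t)^2\,|c_\omega\{K(t-x)\}|^2. \tag{A.8}$$

On a fixed neighbourhood of $\omega=0$, we have $W(\omega,z)\ge1/2$ and $|c_\omega(z)|\ge2\lambda_0(\omega)-1\ge1/2$ for all $z$. Also $\lambda_1(\omega)>0$ for $\omega\ne0$. Integrating (A.7) and (A.8) against $W(\omega,Kt)$ proves the two inequalities. If $K$ is aligned, then $Z=I$, which gives the stated equality. This proves Theorem 3.

Along an asymptotically aligned sequence, $A_{K,\omega}\to A$ in norm, so $v_K(t)-w(Kt)A^{-1}(t,t)\to0$ boundedly. Since $w(K\cdot)\to1$ weakly, the first limit in Corollary 1 follows.

By right-continuity, the column $A\delta_t$ has a non-zero off-diagonal entry for a set of $t$ of positive measure. For these $t$, the same is true of $A^{-1}\delta_t$. For $x\in\mathcal N_t\setminus\{t\}$,

$$\sin^2\{\pi(K+1)(x-t)\}\to\sin^2\{\pi(x-t)\}>0.$$

The upper bound in Theorem 3 and Fatou's lemma give the second assertion.

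Finally, $\int v_K$ converges whenever $A$ is diagonal, again because $w(K\cdot)\to1$ weakly. This covers WI, and it covers the true covariance when $a_d\equiv0$ for all $d\ne0$. ∎

### A.5 Proof of Theorem 4

Let $\epsilon=1-\rho$, and let $\mathbf 1$ denote a vector of ones. Then

$$\Sigma^{-1}=\frac1\epsilon\Big(I-\frac{\mathbf 1\mathbf 1^\top}m\Big)+\frac{\mathbf 1\mathbf 1^\top}{m\{1+(m-1)\rho\}}.$$

The set $\mathcal N_t$ is finite. By (4), $y^*Ay=\sum_uf(u)\,y_{[u]}^*\Sigma^{-1}y_{[u]}$, where $y_{[u]}=(y_{u+\tau_j})_{j\le m}$. Accordingly, $A=L/\epsilon+M_\rho$ with positive semidefinite $L$ and $M_\rho$. Here $M_\rho\to M_1$ and $\mathbf 1^\top M_1\mathbf 1=F(t)$.

Any two consecutive points of $\mathcal N_t$ lie in a common block $\{u+\tau_j\}$ with $f(u)>0$. The kernel of $L$ therefore consists of the constant vectors. Block inversion shows that, if $H_\epsilon\to H$ are Hermitian and $\mathbf 1^\top H\mathbf 1>0$, then

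$$(L/\epsilon+H_\epsilon)^{-1}\to\mathbf 1\mathbf 1^\top/(\mathbf 1^\top H\mathbf 1). \tag{A.9}$$

Taking $H_\epsilon=M_\rho$ settles the case $K\Delta\in\mathbb Z$.

Otherwise, substitute $\omega=\epsilon^{1/(2r)}s$. For $k\ne0$ we have $\lambda_k(\omega)/\omega^{2r}\to k^{-2r}$ as $\omega\to0$, with the bound $(|k|-1/2)^{-2r}$. By (7), $A_{K,\omega}=L/\epsilon+H_\epsilon$, where

$$H_\epsilon\to H=M_1+s^{2r}\sum_{k\ne0}k^{-2r}(Z^{-k}LZ^k-L),\qquad \mathbf 1^\top H\mathbf 1=F(t)\{1+\Lambda(K\Delta)s^{2r}\}.$$

Thus (A.9) gives the pointwise limit of $A_{K,\omega}^{-1}(t,t)$, while $W(\omega,Kt)\to1$.

For domination, note that the kernels of $L$ and $Z^{-1}LZ$ meet only in zero. Hence

$$A_{K,\omega}\ge\epsilon^{-1}\lambda_1(\omega)(L+Z^{-1}LZ)\ge cs^{2r}I.$$

Also $A_{K,\omega}\ge cI$ uniformly in $\rho$, because $\Sigma\le mI$. (Here the constants may depend on the fixed $K$ and $t$.) The integrand is therefore bounded by $C/(1+s^{2r})$, and

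$$\epsilon^{-1/(2r)}v_K(t)\to\frac1{F(t)}\int_{\mathbb R}\frac{ds}{1+\Lambda(K\Delta)s^{2r}}=\frac1{F(t)}\,\frac{\pi/r}{\sin\{\pi/(2r)\}}\,\Lambda(K\Delta)^{-1/(2r)}.\qquad∎$$

### A.6 Proof of Theorem 5

For every $h$,

$$(\Pi_Kh-P_Kh)(t)=\langle R_K\zeta_t-\mathcal A^{-1}\zeta_t,\,h\rangle,$$

and $R_K\zeta_t=\Pi_K\mathcal A^{-1}\zeta_t$. By Pythagoras' theorem, the supremum in (i) equals

$$K^{-1}\big\{\langle\zeta_t,\mathcal A^{-1}\zeta_t\rangle_2-\langle\zeta_t,R_K\zeta_t\rangle_2\big\}.$$

Along the subsequences of Section A.3, the first term tends to $\langle\boldsymbol\zeta,\mathbf A^{-1}\boldsymbol\zeta\rangle_{\mathbf H}=w(z_t)A^{-1}(t,t)$. The second is $v_K(t)+o(1)$ by (A.4), since $\mathcal S=\mathcal A$. This proves (i).

For (ii), take such a subsequence on which $\gamma_K(t)$ has a positive limit. Put $\mathbf e=\mathbf{AR}\boldsymbol\zeta-\boldsymbol\zeta$. That limit equals $\langle\mathbf e,\mathbf A^{-1}\mathbf e\rangle_{\mathbf H}$, so $\mathbf e\ne0$. Also $\mathbf{Pe}=0$, so $\mathbf e$ is orthogonal to $\boldsymbol\zeta$.

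The elementary $G$ with smooth components and $G_t(0)=0$ form a dense subspace of $\mathbf H$. For any $b>0$ we can therefore choose such a $G$ with

$$\langle\boldsymbol\zeta,G\rangle_{\mathbf H}=0,\qquad\langle\mathbf e,G\rangle_{\mathbf H}=b.$$

Let $\theta_n=K^{-r-1/2}J_KG$. Its $r$th derivative is bounded uniformly in $n$, and $\theta_n(t)=0$ for large $n$. The bound (A.6) applies to $\theta_n$, so the conditional bias at $t$ is

$$\langle\mathcal AR_K\zeta_t,\theta_n\rangle_2+o_P(K^{-r})=K^{-r}\{\langle\mathbf{AR}\boldsymbol\zeta,G\rangle_{\mathbf H}+o_P(1)\}.$$

Under the true covariance this is $K^{-r}\{b+o_P(1)\}$.

Under WI, the corresponding operator $\mathbf A$ commutes with $\mathbf P$. Hence $\mathbf{AR}\boldsymbol\zeta=\boldsymbol\zeta$, and the bias is $o_P(K^{-r})$. With probability tending to one, the WI variance is at most $CK/n\le C'K^{-2r}$, where $C'$ does not depend on $b$. Taking $b$ large proves (ii). ∎

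### A.7 Proof of Theorem 6

In the absence of ties, the term $d=0$ in (3) comes exactly from the diagonal entries of $V_i^{-1}$. Let $\mathcal D$ multiply the function component by $a_0$, and let $\mathcal D_n$ multiply it by $E\,a_0(\cdot-\xi/K)$. Both operators annihilate $\mathbb R^p$. Put

$$\mathcal M_n(b,g)=\big(b,\ E\,g(\cdot+\xi/K)\big),$$

with all shifts taken modulo one. By independence of the $\xi_{ij}$, the operator $\mathcal A$ is replaced by

$$\mathcal A_n=\mathcal D_n+\mathcal M_n^*(\mathcal A-\mathcal D)\mathcal M_n,$$

and similarly for $\mathcal S$. Averaging (A2) over shifts of $g$ shows that it continues to hold with the same constants. Lemma A.3 and the Neumann series for $R_K$ therefore remain valid.

Tightness of the $\xi_{ij}$ and continuity of $a_0$ on $\mathcal N_t$ show that both $\mathcal D_n$ and $\mathcal D$ converge, in the sense of Section A.3, to the diagonal part of $\mathbf A$. Truncating $\xi$ and using weak convergence shows that $\mathcal M_n$ converges to the operator $G_x\mapsto\int G_x(\cdot+u)\,\mu(du)$, and that $\mathcal M_n^*$ converges to its adjoint.

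At Fourier frequency $s$, the limit of $\mathcal A_n$ thus acts as the matrix $A$ with its off-diagonal entries multiplied by $|\widehat\mu(s)|^2$. This matrix is a convex combination of $A$ and its diagonal, so its spectrum lies in $[c,C]$. In Step 3 of Section A.3, the off-diagonal terms at frequency $\omega+k$ acquire the factor $|\widehat\mu(\omega+k)|^2$. The rest of the proof of Theorem 2(i) is unchanged. ∎
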